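# Root Tracking: Tight Rank Bounds for Updating the Matrix Roots of KrADagrad\*

Claude

*Autonomous unpublished manuscript*

## Abstract

KrADagrad\* [Mei et al., 2023] updates its statistics by low-rank corrections when the gradients have low rank, but it recomputes their matrix roots. Its authors suggest updating the roots by low-rank corrections as well. We determine the rank this requires, in their setting of Lipschitz losses and identity initialization. Suppose the gradients have rank one and the root of an $m\times m$ statistic must be maintained within a factor $1+\varepsilon$ in the semidefinite order. The optimal *average* rank per step is $(1+o(1))\ln^2(1/\varepsilon)/(4\pi^2)$ as $\varepsilon\to0$, independent of the horizon and of the order of the root. The optimal bound on the rank in *every* step is

$$\Theta\big(\min\{m,\ \ln(1/\varepsilon)\,(\ln(1/\varepsilon)+\ln\ln m)\}\big).$$

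In particular, no constant rank maintains a constant-factor approximation in all dimensions. With a fixed rank $\rho\ge2$, the best factor is $(\ln m)^{\Theta(1/\rho)}$. The lower bounds allow unlimited computation and also cover Shampoo and full-matrix AdaGrad.

## 1 Introduction

Matrix preconditioners such as full-matrix AdaGrad [Duchi et al., 2011] and Shampoo [Gupta et al., 2018] accumulate gradient outer products and apply a fractional power of the result. KrADagrad\* [Mei et al., 2023] stores the inverse of the statistic, so it needs only positive powers. Computing those powers still takes cubic time.

Mei et al. close by proposing low-rank updates of the roots, for example by rational Krylov methods. Existing theory gives corrections of rank $O(\ln\kappa\,\ln(1/\varepsilon))$ after a rank-one change, where $\kappa$ is the condition number [Beckermann et al., 2021, Shumeli et al., 2022]. After $K$ optimizer steps, $\kappa$ can be of order $K$.

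An optimizer has advantages that these bounds do not use. Its statistic starts at the identity, moves in one direction, and changes by a bounded amount in each step. It can also let small errors accumulate and repair them later. One might therefore hope that a constant rank per step suffices for the constant-factor accuracy that a regret analysis needs. We show that this is true on average and false step by step.

We make three contributions: 1) we find the optimal average rank for relative accuracy $\varepsilon$, including its leading constant (Theorem 3.3); 2) we find the optimal per-step rank, up to a constant factor, for every dimension and every approximation factor (Theorem 3.7); 3) we attain both bounds with updates that preserve the domination and monotonicity used in regret analysis. The main technical step is the $\ln\ln m$ lower bound.

Section 2 sets up the problem and reviews earlier work. Section 3 states the bounds, Section 4 gives the updates that attain them, and Section 5 concludes.

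## 2 Background and related work

### 2.1 Notation and preliminaries

Matrices are real, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $B+t$ for $B+tI$. For symmetric $X$, let $\nu(X)$ be the number of negative eigenvalues. A function $g$ is *operator monotone* if $0\prec A\preceq B$ implies $g(A)\preceq g(B)$.

We fix an exponent $\alpha\in(0,\tfrac12]$. KrADagrad\* and Shampoo use $\alpha=\tfrac14$ on matrices, and AdaGrad uses $\alpha=\tfrac12$. The positive constants $c,C,C_0,C_1$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\alpha$.

A *Blaschke product* of degree $d\ge0$ means a function

$$b(z)=\pm\prod_{j=1}^{d}\frac{z-a_j}{z+\bar a_j},\qquad \operatorname{Re}a_j>0,$$

whose multiset of zeros is closed under conjugation. It is real on $(0,\infty)$, has modulus one on the imaginary axis, and has modulus at most one in the right half-plane. The standard facts we use are listed in Appendix A.

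### 2.2 KrADagrad\* statistics

The two Kronecker factors are treated alike, so we consider the left one. Starting from $L_0=I_m$, KrADagrad\* sets

$$L_k=L_{k-1}-\frac1{t_k}L_{k-1}G_kG_k^\top L_{k-1},\qquad t_k=1+\|G_kG_k^\top L_{k-1}\|_F,$$

and preconditions with $L_k^{1/4}$. The losses are 1-Lipschitz, so $\|G_k\|\le1$. Put $B_k=L_k^{-1}$.

A *run* is a sequence

$$B_0=I_m,\qquad B_k=B_{k-1}+u_ku_k^\top,\qquad \|u_k\|\le1 .$$

**Lemma 2.1.** *A KrADagrad\* step with a gradient of rank $r$ changes $B$ by at most $r$ steps of a run. Conversely, every run with $\|u_k\|^2\le\frac12$ is produced by KrADagrad\* on linear 1-Lipschitz losses with gradients of rank at most one.*

All our lower bounds use $\|u_k\|^2\le\frac12$, so they hold for KrADagrad\* itself. They also hold for Shampoo and AdaGrad initialized at the identity, whose statistics under rank-one gradients are exactly the runs. Our upper bounds extend to gradients of rank $r$ after multiplication by $r$.

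### 2.3 Root trackers

For $D>1$, a *$D$-tracker* outputs symmetric matrices $H_0,H_1,\dots$ with

$$B_k^\alpha\preceq H_k\preceq D\,B_k^\alpha . \tag{1}$$

Its *rank in step $k$* is $\operatorname{rank}(H_k-H_{k-1})$. It is *online* if it chooses $H_k$ before seeing $u_{k+1}$, and *monotone* if $H_k\succeq H_{k-1}$.

Equivalently, $X_k=H_k^{-1}$ satisfies $D^{-1}L_k^\alpha\preceq X_k\preceq L_k^\alpha$. Its corrections have the same rank, because $X_k-X_{k-1}=-X_k(H_k-H_{k-1})X_{k-1}$.

Monotone trackers fit the usual regret analysis [Gupta et al., 2018]. For increasing inverse preconditioners $M_k$, that analysis bounds regret by a weighted sum of $\operatorname{tr}M_K$ and $\sum_k g_k^\top M_k^{-1}g_k$. Replacing both Kronecker roots by monotone $D$-trackers multiplies the first quantity by at most $D^2$ and does not increase the second. Our lower bounds do not assume monotonicity.

### 2.4 Related work

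**Updates of matrix functions:** Bernstein and Van Loan [2000] showed that a rational function of degree $d$ changes by rank at most $d$ under a rank-one update. Beckermann et al. [2018, 2021] developed polynomial and rational Krylov updates, with errors bounded through scalar approximation. Shumeli et al. [2022] proved that the singular values of a square-root correction decay geometrically, at a rate depending on $\kappa$. These are upper bounds for a single update. We know of no earlier lower bound for tracking a root along a run.

**Lazy maintenance:** Interior point methods maintain spectral approximations by repairing only the directions that have drifted [Cohen et al., 2019, Jiang et al., 2020]. We use the same principle. Our per-step upper bound also uses the cup game of Dietz and Sleator [1987], in which one player distributes water among cups and the other empties one cup per turn. The usual lower bound for that game does not transfer. A rank-one matrix correction can act on all coordinates at once, so there is no set of untouched cups.

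**Approximation theory:** We use the rational products of Newman [1964] and Ganelius [1976], and the trapezoidal rule for fractional powers (see Bonito and Pasciak [2015]). Lemma 3.5 is a real version of an argument of Fisher and Micchelli [1980].

**Sketching:** Feinberg et al. [2023] and Yang et al. [2026] restrict the rank of the stored statistic. Here the statistic has full rank, and only its corrections are restricted.

## 3 The rank of root updates

We proceed in three stages:

1. bounds on how much one step changes the root;
2. the optimal average rank;
3. the optimal rank in every step.

Proofs are deferred to Appendix B.

### 3.1 A single step

Bounded gradients give a decay bound that does not involve the condition number.

**Lemma 3.1.** *Let $B\succeq I$ and $\|u\|\le1$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $B^{-\alpha/2}(B+uu^\top)^\alpha B^{-\alpha/2}-I$ satisfy $0\le\mu_{j+1}\le Ce^{-2\pi\sqrt j}$.*

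For the opposite direction, given $T\ge1$ and a Blaschke product $b$, define

$$\chi(x)=\frac{\sqrt T}{\sqrt x+\sqrt T},\qquad \psi_b(x)=b(\sqrt x)\,\chi(x)^2,\qquad \phi_b(x)=x^{\alpha/2}\psi_b(x).$$

**Lemma 3.2.** *Let $B\succeq I$ and $B'=B+\sum_a u_au_a^\top$, where $\sum_a u_au_a^\top\preceq I$. For all Blaschke products $b_a$ and all vectors $z$,*

$$z^\top(B'^\alpha-B^\alpha)z\ \ge\ \frac{\alpha}{T}\sum_a\big(u_a^\top\phi_{b_a}(B)z\big)^2 .$$

### 3.2 Average rank

Lemma 3.2 produces steps on which the exponent in Lemma 3.1 is attained. We arrange a run in which almost every step is of this kind.

**Theorem 3.3.** *Let $D=1+\varepsilon$ with $0<\varepsilon\le\frac1{10}$, and let $\ell=\ln(1/\varepsilon)$.*

*(a) There is an online monotone $D$-tracker whose total rank on every run of length $K$ is at most*

$$K\Big(\frac{\ell^2}{4\pi^2}+C\ell\ln\ell\Big).$$

*(b) For $m\ge K\ge K_0(\varepsilon,\alpha)$, there is a run of length $K$ on which every $D$-tracker, even one that knows the run in advance, has total rank at least*

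$$K\Big(\frac{\ell^2}{4\pi^2}-C\ell\ln\ell\Big).$$

### 3.3 Rank in every step

Let $\rho^*(m,D)$ be the least $\rho$ such that some online $D$-tracker has rank at most $\rho$ in every step of every run. Put

$$\varepsilon=\min\{D-1,1\},\qquad h=\begin{cases}1/\ln(e/\varepsilon),&D<2,\\ \ln D,&D\ge2.\end{cases}$$

Our adversary compares $H$ with a convex family of matrices $g(B)$, where each $g$ is operator monotone. Call $g$ feasible if $H-g(B)$ has few negative eigenvalues. A low-rank correction changes that count only slightly. The adversary finds a nearly optimal feasible $g$ for a strictly concave objective and makes it infeasible. Strict concavity then forces the optimum down.

The family is generated by the functions

$$v_b=\frac12\left[\Big(\frac{1+\psi_b^2}{1-\psi_b^2}\Big)^{2\alpha}-1\right].$$

For $T>1$, write $S=\ln T$, $\Lambda=24T^{3/2}$, and $\bar v=\frac1S\int_0^S v(e^s)\,ds$.

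**Lemma 3.4.** *Let $b$ be a Blaschke product of degree less than $p$.*

*(a) The function $(\frac12+v_b(x))x^\alpha$ is operator monotone.*

*(b) On $x\ge1$ we have $0\le v_b\le2\sqrt T\,\psi_b^2$, and $v_b$ is $\Lambda$-Lipschitz as a function of $y=x^{-1/2}$.*

*(c) There is a constant $C_0\ge1$ such that $S\ge C_0\,p\,h$ implies $\bar v_b\ge D^3-1$.*

The next lemma lets a single gradient increase the root in many independent directions.

**Lemma 3.5.** *Any $d$ real linear combinations of point evaluations on $(0,\infty)$ vanish simultaneously on some Blaschke product of degree at most $d$.*

**Proposition 3.6.** *Let $T=\exp(C_0(2\rho+4)h)$. If $\ln m\ge(2T/\varepsilon)^{C_1}$, then no online $D$-tracker has rank at most $\rho$ in every step.*

Combining this with Section 3.2 and the tracker in Section 4 gives our main result.

**Theorem 3.7.** *For all $m\ge3$ and $D>1$,*

$$\rho^*(m,D)=\Theta\Big(\min\Big\{m,\ 1+\frac{\ln\ln m}{h}+\frac1{h^2}\Big\}\Big).$$

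*The upper bound is attained by a monotone tracker.*

For fixed $D$ and large $m$, the required rank is therefore of order $\ln\ln m$. For fixed $\rho\ge2$ and large $m$, solving Propositions 3.6 and 4.1 for $D$ shows that the best factor is $(\ln m)^{\Theta(1/\rho)}$.

## 4 Implementation

Both trackers follow an increasing target $P_k$ from below. For $0\prec H\preceq P$, write

$$H^{-1/2}PH^{-1/2}=\sum_i e^{w_i}q_iq_i^\top,\qquad w_1\ge\dots\ge w_m\ge0,$$

with orthonormal $q_i$. We call the $w_i$ the *levels*. To *reset* level $i$, add $(e^{w_i}-1)H^{1/2}q_iq_i^\top H^{1/2}$ to $H$. This positive semidefinite correction has rank at most one. It sets that level to zero and leaves the others unchanged.

**Algorithm 1 (optimal average rank).** Let $P_k=DB_k^\alpha$ and $H_0=P_0$. In step $k$, reset every level that exceeds $\ln D$.

For the second tracker, let $\zeta_j=e^{jh}$ and

$$r(x)=c_h\sum_{j\in\mathbb Z}\frac{\zeta_j^\alpha\,x}{x+\zeta_j},$$

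where $c_h$ is chosen so that $\min_{x>0}r(x)/x^\alpha=1$. The target $P_k=\sqrt D\,r(B_k)$ increases in step $k$ by $\sum_j\Delta_{k,j}$, where

$$\Delta_{k,j}=\sqrt D\,c_h\,\zeta_j^{1+\alpha}\big[(B_{k-1}+\zeta_j)^{-1}-(B_k+\zeta_j)^{-1}\big].$$

Each $\Delta_{k,j}$ is positive semidefinite of rank at most one.

**Algorithm 2 (optimal rank in every step).** Let $H_0=P_0$ and

$$J=\max\Big\{1,\Big\lceil\frac2h\ln\frac{8(1+\ln m)}{\ln D}\Big\rceil\Big\}.$$

In step $k$, add $\sum_{|j|<J}\Delta_{k,j}$ to $H$. Then reset the largest level relative to $P_k$.

**Proposition 4.1.** *Algorithm 2 is an online monotone $D$-tracker with rank at most $2J$ in every step.*

### 4.1 Rank costs

Table 1 summarizes the bounds. They count the rank of the corrections, and we make no claim about the time needed to find the reset directions.

*Table 1: Rank per rank-one gradient, for large $m$.*

| | $D=1+\varepsilon$, $\varepsilon\to0$ | $D=2$ |
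|---|---|---|
| Rational approximation on $[1,K+1]$ | $O(\ln K\,\ln\frac1\varepsilon)$ | $O(\ln K)$ |
| Optimal average rank | $(1+o(1))\frac{1}{4\pi^2}\ln^2\frac1\varepsilon$ | $O(1)$ |
| Optimal rank in every step | $\Theta(\ln\frac1\varepsilon\,\ln\frac{\ln m}{\varepsilon})$ | $\Theta(\ln\ln m)$ |

## 5 Conclusion

We determined how far low-rank corrections can go in maintaining the roots of KrADagrad\*. The dependence on the horizon can be removed entirely. The squared logarithm of the accuracy cannot be removed, and a bound in every step also forces a dependence on the dimension.

That dependence is very slow, and our construction exhibits it only in extremely large dimensions. It uses gradients that react to the tracker, so randomized trackers on runs fixed in advance may do better. The leading constant in Theorem 3.7 is also open. Finally, our lower bounds concern approximation of the root. They do not bound the regret of optimizers that use a different preconditioner.

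## Appendix A: Properties

For (P1)–(P4), see Bhatia [1997, Chapters III and V].

**(P1)** (Löwner.) Suppose $g$ is analytic off $(-\infty,0]$, positive on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. Then $g$ is operator monotone. A positive operator monotone $g$ is concave, so $g(x)/x$ is nonincreasing.

**(P2)** For symmetric matrices, $\nu(X+Y)\le\nu(X)+\nu(Y)$ and $\nu(X)\le\operatorname{rank}X$. If $X\preceq Y$, then $\nu(Y)\le\nu(X)$.

**(P3)** Order eigenvalues decreasingly. If $Y\succeq0$, then $\lambda_i(X+Y)\ge\lambda_i(X)$. If $\operatorname{rank}Y\le j$, then $\lambda_{i+j}(X+Y)\le\lambda_i(X)$.

**(P4)** With $c_\alpha=\sin(\pi\alpha)/\pi$,

$$x^\alpha=c_\alpha\int_0^\infty t^\alpha\Big(\frac1t-\frac1{x+t}\Big)dt,\qquad x^{-\alpha}=c_\alpha\int_0^\infty\frac{t^{-\alpha}}{x+t}\,dt.$$

**(P5)** Let $B\succeq I$, $\|U\|\le1$, $B'=B+UU^\top$ and $t\ge0$. Put $Y=(B+t)^{-1}UU^\top(B+t)^{-1}$. The Woodbury identity gives

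$$\tfrac12Y\preceq(B+t)^{-1}-(B'+t)^{-1}\preceq Y .$$

**(P6)** (Ganelius; see Tanaka et al. [2016, Theorem 4.2], with $r=\frac14$ and $s=1/y$.) For every sufficiently large $j$ there are $p_1,\dots,p_j>0$ such that $\beta(y)=\prod_i\frac{y-p_i}{y+p_i}$ satisfies

$$\beta(y)^2\le Ce^{-\pi\sqrt j}\sqrt y\qquad(y\ge1).$$

**(P7)** The function $\kappa(t)=\ln\coth(|t|/2)=2\sum_{n\ge1\text{ odd}}e^{-n|t|}/n$ decreases in $|t|$. Its series gives $\kappa(t)\ge2e^{-|t|}$ and, for $a\ge0$,

$$\int_a^\infty\kappa(t)\,dt\le\frac{\pi^2}4e^{-a},\qquad \int_0^\infty t\,\kappa(t)\,dt\le\frac{\pi^2}{4}.$$

## Appendix B: Deferred proofs

### B.1 Proof of Lemma 2.1

The spectral radius is at most the Frobenius norm, so $t_k\ge1+\|G_k^\top L_{k-1}G_k\|$. The Woodbury identity gives

$$B_k-B_{k-1}=G_k\,(t_kI-G_k^\top L_{k-1}G_k)^{-1}G_k^\top .$$

This matrix lies between $0$ and $G_kG_k^\top\preceq I$ and has rank at most $r$. Its spectral decomposition proves the first claim.

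Now let $G_k=ge^\top$, where $e$ is a unit vector and $\|g\|\le1$. The increment is

$$\frac{gg^\top}{1+\|g\|\,\|L_{k-1}g\|-g^\top L_{k-1}g}.$$

The denominator lies in $[1,2]$ because $L_{k-1}\preceq I$. As $\|g\|$ goes from $0$ to $1$ in a fixed direction, the trace of the increment takes every value in $[0,\frac12]$. Use the loss $W\mapsto\operatorname{tr}(G_k^\top W)$. ∎

### B.2 Proof of Lemma 3.1

Put $B'=B+uu^\top$. Since $B\preceq B'\preceq2B$, every $\mu_i$ lies in $[0,1]$, so we may assume $j$ is large. Take $\beta$ from (P6) and let $q(x)=\prod_i(2x-1+p_i)$.

For $t\ge0$, the polynomial $q(x)\,[1-\beta(2t+1)\beta(2x-1)]$ vanishes at $x=-t$. Hence

$$\frac1{x+t}-\frac{\beta(2t+1)\,\beta(2x-1)}{x+t}$$

is a polynomial of degree less than $j$ divided by $q(x)$. Let $z$ be orthogonal to the rational Krylov space $q(B)^{-1}\operatorname{span}\{u,Bu,\dots,B^{j-1}u\}$. Then

$$u^\top(B+t)^{-1}z=\beta(2t+1)\,u^\top\beta(2B-I)(B+t)^{-1}z .$$

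Let $z_i$ be the coordinates of $z$ in an eigenbasis of $B$, with eigenvalues $x_i$. By (P4)–(P6), Cauchy–Schwarz, and $2t+1\le2(x_i+t)$,

$$z^\top(B^{-\alpha}-B'^{-\alpha})z\le Ce^{-2\pi\sqrt j}\sum_iz_i^2\sqrt{x_i}\int_0^\infty\frac{t^{-\alpha}\,dt}{(x_i+t)^{3/2}}\le Ce^{-2\pi\sqrt j}\,z^\top B^{-\alpha}z .$$

This holds on a subspace of codimension at most $j$. The eigenvalues of $I-B^{\alpha/2}B'^{-\alpha}B^{\alpha/2}$ are $\mu_i/(1+\mu_i)\ge\mu_i/2$, so the min–max principle finishes the proof. ∎

### B.3 Proof of Lemma 3.2

The function $\phi_b$ is analytic off $(-\infty,0]$, continuous up to each side of the cut, and $O(|x|^{\alpha/2-1})$ at infinity. Cauchy's formula gives

$$\phi_b(x)=\int_0^\infty\frac{\omega(t)}{x+t}\,dt,\qquad |\omega(t)|=\frac{|\operatorname{Im}\phi_b(-t+i0)|}{\pi}\le\frac{t^{\alpha/2}\,T}{\pi(t+T)}.$$

Thus $\int_0^\infty\omega(t)^2t^{-\alpha}dt\le T/\pi^2$. By Cauchy–Schwarz,

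$$\big(u^\top\phi_b(B)z\big)^2\le\frac T{\pi^2}\int_0^\infty t^\alpha\big(u^\top(B+t)^{-1}z\big)^2dt .$$

By (P4) and (P5),

$$z^\top(B'^\alpha-B^\alpha)z\ge\frac{c_\alpha}2\sum_a\int_0^\infty t^\alpha\big(u_a^\top(B+t)^{-1}z\big)^2dt .$$

The claim follows because $\pi^2c_\alpha/2\ge\alpha$. ∎

### B.4 Proof of Theorem 3.3

**Part (a).** Algorithm 1 ends each step with all levels in $[0,\ln D]$, so it satisfies (1). Consider the potential

$$\Psi=\sum_i\min\{1,\ w_i/\ln D\}.$$

It starts at zero, is nonnegative, and drops by one at each reset.

Split the increase of the target into the part belonging to $\mu_1,\dots,\mu_j$ in Lemma 3.1 and the remainder. The first part has rank at most $j$, so it raises $\Psi$ by at most $j$, by (P3). The remainder lowers no level. It raises the sum of the levels by its contribution to $\ln\det P$, which is

$$\sum_{i>j}\ln(1+\mu_i)\le C(1+\sqrt j)\,e^{-2\pi\sqrt j}.$$

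This is at most $\ln D$ for some $j=\ell^2/(4\pi^2)+O(\ell\ln\ell)$. There are therefore at most $K(j+1)$ resets.

**Part (b): one hard step.** Fix $d\ge2$. For $0\le j\le d$, put

$$\sigma_j=\pi(\sqrt d-\sqrt j),\qquad x_j=e^{2\sigma_j},\qquad I_j=[x_j,(1+d^{-2})x_j].$$

Consecutive $\sigma_j$ differ by at least $\pi/(2\sqrt d)$, so the intervals $I_j$ are disjoint.

The density $\frac2{\pi^2}(\sigma_0-s)$ gives mass one to each interval $[\sigma_{j+1},\sigma_j]$. For $j\ne i$, bound $\kappa(\sigma_j-\sigma_i)$ by the average of $\kappa(s-\sigma_i)$ over the interval adjacent to $\sigma_j$ on the side of $\sigma_i$. These intervals are distinct, so (P7) gives

$$\sum_{j\ne i}\kappa(\sigma_j-\sigma_i)\le\frac2{\pi^2}\int_0^{\sigma_0}\kappa(s-\sigma_i)(\sigma_0-s)\,ds\le\sigma_0-\sigma_i+\frac12 .$$

Now take any points $x_j'\in I_j$. Replacing each $\sigma_j$ by $\frac12\ln x_j'$ multiplies every distance by at least $1-1/(\pi d)$. Since $\tanh$ is concave, the product $\prod_{j\ne i}\tanh(|\sigma_j-\sigma_i|/2)$ is multiplied by at least $\frac12$. So the Blaschke product $b_i$ with zeros $\sqrt{x_j'}$, $j\ne i$, satisfies

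$$b_i\big(\sqrt{x_i'}\big)^2\ge c\,e^{-2\pi\sqrt d}\,x_i'. \tag{2}$$

Suppose $B$ has orthonormal eigenvectors $e_0,\dots,e_d$ with eigenvalues $x_j'\in I_j$. Call them *active*. A *hard step* uses $u=d^{-2}\sum_je_j$, so that $\|u\|^2\le2d^{-3}$.

Let $z=\sum_jz_je_j$. Lemma 3.2 with $T=x_i'$ and $b=b_i$, together with (2), gives

$$z^\top(B'^\alpha-B^\alpha)z\ge c\,d^{-4}e^{-2\pi\sqrt d}\,x_i'^{\,\alpha}z_i^2 .$$

Averaging over $i$ gives $z^\top B'^\alpha z\ge(1+c\,d^{-5}e^{-2\pi\sqrt d})\,z^\top B^\alpha z$. Suppose that

$$c\,d^{-5}e^{-2\pi\sqrt d}>\varepsilon . \tag{3}$$

Then (1) forces $H'-H$ to be positive definite on the active space, so the hard step costs rank at least $d+1$. For small $\varepsilon$, condition (3) holds for every $d\ge2$ up to $\ell^2/(4\pi^2)-O(\ell\ln\ell)$.

**Part (b): repeating hard steps.** By enlarging $C$ in the statement, we may assume $\varepsilon$ is small. Take the largest $d$ satisfying (3), so $d\ge4$. An unused coordinate can be raised from $1$ to $x_j$ in at most $2x_j$ steps with $\|u\|^2\le\frac12$. Create the active eigenvectors this way, in $K_1(d)$ steps, and then repeat hard steps.

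A hard step keeps the active space invariant. It lowers none of the sorted active eigenvalues and raises their sum by at most $2d^{-3}$. Whenever the eigenvalue in position $j$ leaves $I_j$, retire its eigenvector and replace it by an unused coordinate raised to $x_j$.

Such a replacement costs at most $2x_j$ steps, and it follows growth of at least $d^{-2}x_j$ in position $j$. Hence $n$ hard steps cause at most $4n/d$ replacement steps and consume at most $2n/d$ new coordinates. Dimension $K$ therefore suffices for a run of length $K$, when $K$ is large.

The run contains at least $(K-K_1)/(1+4/d)$ hard steps, each of rank at least $d+1$. For large $K$, the total rank is at least $(d-3)K$. ∎

### B.5 Proof of Lemma 3.4

Write $\psi=\psi_b$ and $Z=(1+\psi^2)/(1-\psi^2)$.

**(a)** As a function of $z=\sqrt x$, $Z$ maps the right half-plane into itself and commutes with conjugation. The Schwarz–Pick lemma at the pair $z,\bar z$ gives $|\arg Z(z)|\le|\arg z|$. Thus $\sqrt x\,Z$ has argument in $[0,\pi)$ when $\operatorname{Im}x>0$. The same is true of $(\frac12+v_b)x^\alpha=\frac12(\sqrt x\,Z)^{2\alpha}$, so (P1) applies.

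**(b)** For $x\ge1$ we have $1-\psi^2\ge1-\chi\ge1/(2\sqrt T)$. Hence $0\le v_b\le(Z-1)/2\le2\sqrt T\psi^2$, and $|dv_b/d\psi|\le8T$.

In the variable $y=1/z$, Schwarz–Pick gives $|db/dy|\le1/(2y)$. Also $\chi\le\min\{1,y\sqrt T\}$ and $|d\chi/dy|\le\sqrt T$. Therefore $|d\psi/dy|\le3\sqrt T$, which proves the Lipschitz bound.

**(c)** For $z>0$ and $\operatorname{Re}a>0$,

$$\Big|\frac{z-a}{z+\bar a}\Big|\ge\frac{\big|z-|a|\big|}{z+|a|}.$$

For $s<S$ we also have $-4\ln\chi(e^s)\le4e^{-(S-s)/2}\le2\kappa((S-s)/2)$. So there are at most $p$ real numbers $s_j$ such that

$$-\ln\psi(e^s)^2\le2\sum_j\kappa\big((s-s_j)/2\big)\qquad(0\le s<S).$$

Let $\xi=S/(4p)$. The points of $[0,S]$ at distance at least $\xi$ from every $s_j$ form a set of measure at least $S/2$. By (P7), the right side has integral at most $2\pi^2pe^{-\xi/2}$ over this set. By Markov's inequality, $-\ln\psi^2\le2\pi^2e^{-\xi/2}/\xi$ on a set of measure at least $S/4$. Since $Z=\coth(-\frac12\ln\psi^2)$,

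$$\bar v_b\ge V(\xi):=\frac18\Big[\coth\big(\pi^2e^{-\xi/2}/\xi\big)^{2\alpha}-1\Big].$$

The function $V$ increases to infinity. We check that $V(Ch)\ge D^3-1$ in three ranges.

- We have $V(\xi)\ge\frac\alpha2e^{-2\pi^2/\xi}$. For small $\varepsilon$, this gives $V(4\pi^2h)\ge\frac\alpha2\sqrt{\varepsilon/e}\ge D^3-1$.
- We have $V(\xi)\ge(e^{\alpha\xi}-1)/8$ for $\xi\ge\pi^2$. For $D\ge8$, this gives $V(4h/\alpha)\ge D^3-1$.
- In the remaining range, $D$ is bounded and $h$ is bounded below, so a large $C$ suffices. ∎

### B.6 Proof of Lemma 3.5

The case $d=0$ is trivial. For a nonzero real polynomial $q$ of degree at most $d$, let $q^*$ be the real polynomial that has no zeros in the open right half-plane, is positive on $(0,\infty)$, and has the same modulus as $q$ on the imaginary axis. It is obtained by reflecting zeros, and it is unique because $q^*(z)q^*(-z)=q(z)q(-z)$. Then $q/q^*$ is a Blaschke product of degree at most $d$, and it is odd in $q$.

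The map $q\mapsto q^*$ is continuous. Indeed, if $q_n\to q\ne0$, the polynomials $q_n^*$ are bounded. By Hurwitz's theorem, every limit point has the properties that define $q^*$.

Applying the $d$ functionals to $q/q^*$ gives an odd continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$. It has a zero by the Borsuk–Ulam theorem. ∎

### B.7 Proof of Proposition 3.6

Suppose an online $D$-tracker has rank at most $\rho$ in every step. Put $p=2\rho+4$, so that $S=C_0ph$. Define

$$\theta=\frac{\varepsilon}{4\Lambda},\qquad \lambda=\frac{\varepsilon}{4\Lambda^2},\qquad A=\frac{4\sqrt T}{\theta},\qquad \gamma=\frac{\alpha}{2p^2T},$$

$$\eta=\frac{\gamma^2}{20A\sqrt T},\qquad \delta=\eta\theta,\qquad \tau=\frac{\lambda\delta^3}{512\Lambda},$$

$$M=5p^3+1,\qquad R=\Big\lceil\frac{\Lambda+2}{\tau}\Big\rceil,\qquad N_0=M^R .$$

Note that $\eta\le\frac12$ and $\tau\le\eta\varepsilon/4$.

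#### The potential

Let $\mathcal V$ be the convex hull of the constant $-\frac12$ and the functions $v_b$ with $\deg b<p$. For $v\in\mathcal V$, put $g_v(x)=(1+v(x))x^\alpha$. By Lemma 3.4, $g_v-\frac12x^\alpha$ is operator monotone. Also, on $x\ge1$, $v$ is bounded in modulus by $\Lambda$ and is $\Lambda$-Lipschitz in $y=x^{-1/2}$.

For the current pair $(B,H)$, define

$$\|v\|^2=\int_0^1v(y^{-2})^2\,dy,\qquad F(v)=\bar v-\lambda\|v\|^2,$$

$$\Phi(N)=\sup\{F(v):\ v\in\mathcal V,\ \nu(H-g_v(B))\le N\}.$$

The constant $-\frac12$ is always feasible, by (1). Hence

$$-1\le\Phi(N)\le\Lambda . \tag{4}$$

#### Preparation

For each integer $j\ge0$ with $D^j\le T$, raise $3N_0$ unused coordinates to the value $D^j$, using steps with $\|u\|^2\le\frac12$. This needs dimension at most $3N_0(1+S/\ln D)$. Since $p\le S/h\le CT/\varepsilon$, both $R$ and $M$ are at most $(2T/\varepsilon)^C$. The hypothesis on $m$ therefore provides enough coordinates when $C_1$ is large.

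The rest of the run has at most $N_0$ steps. So every such $D^j$ remains an eigenvalue of multiplicity at least $2N_0$.

Suppose $\nu(H-g_v(B))\le N_0$. Then (1) forces $1+v(D^j)\le D$ for each of these $j$. Since $g_v(x)/x$ is nonincreasing, $1+v\le D^2$ on $[1,T]$. Therefore

$$F(v)\le D^2-1 . \tag{5}$$

We will prove the following.

> **Claim.** If $N\ge1$ and $MN\le N_0$, then in at most $N$ steps the adversary can reach a state whose potential $\Phi'$ satisfies $\Phi'(N)\le\Phi(MN)-\tau$.

Apply the claim with $N=M^{R-1},M^{R-2},\dots,1$. This takes at most $N_0$ steps and leaves a potential of at most $\Lambda-R\tau\le-2$, contradicting (4).

To prove the claim, suppose $\Phi(N)>\Phi(MN)-\tau$, since otherwise no steps are needed. Choose $v\in\mathcal V$ with

$$\nu(H-g_v(B))\le N,\qquad F(v)>\Phi(MN)-\tau, \tag{6}$$

and put $E=H-g_v(B)+\delta B^\alpha$.

#### Step 1: many directions have little slack

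We show that for every $b$ of degree less than $p$, every subspace of codimension at most $(M-1)N$ contains a vector $z$ with

$$\|\phi_b(B)z\|=1,\qquad z^\top Ez\le4\eta\sqrt T,\qquad \|z\|^2\le A. \tag{7}$$

Let $w=(1-\theta)v_b-\theta/2$, which lies in $\mathcal V$. By Lemma 3.4(c) and (5),

$$F(w)-F(v)\ge D^3-D^2-2\theta\Lambda-\lambda\Lambda^2\ge\varepsilon/4 .$$

Put $\tilde v=(1-\eta)v+\eta w$. Concavity and (6) give $F(\tilde v)\ge F(v)+\eta\varepsilon/4>\Phi(MN)$. Hence $H-g_{\tilde v}(B)$ is negative definite on a subspace of dimension greater than $MN$.

Its intersection with the given subspace has dimension greater than $N$. By (6), the intersection contains a vector $z\ne0$ with $z^\top(H-g_v(B))z\ge0$. Using $H\succeq B^\alpha$, Lemma 3.4(b), and $\eta\le\frac12$, we obtain

$$\begin{aligned}0>z^\top(H-g_{\tilde v}(B))z&\ge(1-\eta)\,z^\top(H-g_v(B))z+\frac{\eta\theta}2\,z^\top B^\alpha z-2\eta\sqrt T\,\|\phi_b(B)z\|^2\\&\ge\frac12\,z^\top Ez-2\eta\sqrt T\,\|\phi_b(B)z\|^2 .\end{aligned}$$

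Also $z^\top Ez\ge\delta\|z\|^2>0$. So $\phi_b(B)z\ne0$, and rescaling $z$ gives (7).

#### Step 2: choosing the gradients

We choose Blaschke products $b_{a,l}$ and vectors $z_{a,l}$ for $1\le a\le N$ and $1\le l\le p$, in lexicographic order. Write $\phi_{a,l}=\phi_{b_{a,l}}(B)$ and $y_{a,l}=\phi_{a,l}z_{a,l}$. The matrices $\phi_{a,l}$ are symmetric and commute. At stage $(a,l)$ we make two choices.

1. By Lemma 3.5, choose $b_{a,l}$ of degree at most $l-1$ such that
$$\sum_{j<l}y_{a,j}^\top\,\phi_{a,l}\,z_{a,i}=0\qquad\text{for all }i<l. \tag{8}$$

2. Choose $z_{a,l}$ satisfying (7) for $b_{a,l}$, subject to the following constraints. For every earlier vector $z_{a',i}$, it must be orthogonal to $Ez_{a',i}$ and to $\phi\phi'z_{a',i}$. Here $\phi$ and $\phi'$ range over the matrices chosen so far in groups $a$ and $a'$, including $\phi_{a,l}$.

The second choice imposes at most $Np(1+4p^2)\le(M-1)N$ linear constraints, so Step 1 applies.

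The constraints make the vectors $y_{a,l}$ orthonormal. The adversary now plays the $N$ steps

$$u_a=\frac1{\sqrt{2p}}\sum_{j=1}^py_{a,j},\qquad a=1,\dots,N.$$

These vectors are orthogonal and have squared norm $\frac12$. Let $(B',H')$ be the resulting state. Then $B\preceq B'\preceq B+I$ and $\operatorname{rank}(H'-H)\le\rho N$.

#### Step 3: the root grows in $(\rho+2)N$ directions

Define the $Np\times Np$ matrix $\Gamma$ by

$$\Gamma_{(a,l),(a',i)}=\sqrt{2p}\;u_a^\top\phi_{a,l}\,z_{a',i}=\sum_{j=1}^pz_{a,j}^\top\,\phi_{a,j}\phi_{a,l}\,z_{a',i}.$$

If $a'>a$, every term vanishes by the orthogonality constraints. So $\Gamma$ is block triangular.

Now let $a'=a$ and $i\le l$. The constraints remove every term with $j\ne i$ and $\max\{i,j\}\ge l$. If $i=l$, the only remaining term is $\|y_{a,l}\|^2=1$. If $i<l$, the remaining terms sum to zero by (8). Thus each diagonal block is triangular with unit diagonal, and $\det\Gamma=1$.

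Let $Z$ be the matrix with columns $z_{a,i}$, and put $Q=Z^\top(B'^\alpha-B^\alpha)Z$. Apply Lemma 3.2 with $b_a=b_{a,l}$ and average over $l$. This gives $Q\succeq\gamma\,\Gamma^\top\Gamma$, so

$$\det Q\ge\gamma^{Np}.$$

On the other hand, $B'^\alpha\preceq(B+I)^\alpha\preceq B^\alpha+I$, so (7) gives $\operatorname{tr}Q\le NpA$.

The larger half of the eigenvalues of $Q$ therefore has geometric mean at most $2A$. The smaller half then has geometric mean at least $\gamma^2/(2A)$. It follows that at least $Np/2=(\rho+2)N$ eigenvalues of $Q$ are at least $\gamma^2/(2A)=10\eta\sqrt T$.

By construction, $Z^\top EZ$ is diagonal with entries at most $4\eta\sqrt T$. Since $g_v-\frac12x^\alpha$ is operator monotone,

$$Z^\top\big(H-g_v(B')+\delta B^\alpha\big)Z\preceq Z^\top EZ-\tfrac12Q\preceq4\eta\sqrt T\,I-\tfrac12Q .$$

The right side has at least $(\rho+2)N$ negative eigenvalues. Also $B'^\alpha\preceq2B^\alpha$. By (P2),

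$$\nu\big(H'-g_v(B')+\tfrac\delta2B'^\alpha\big)\ge(\rho+2)N-\rho N>N. \tag{9}$$

#### Step 4: the potential drops

Let $v'\in\mathcal V$ satisfy $\nu(H'-g_{v'}(B'))\le N$. By (9) and (P2), the inequality $v'\ge v-\delta/2$ cannot hold on all of $[1,\infty)$. The function $v-v'$ is $2\Lambda$-Lipschitz in $y$. It is therefore at least $\delta/4$ on a subinterval of $(0,1]$ of length $\delta/(8\Lambda)$, and

$$\|v-v'\|^2\ge\frac{\delta^3}{128\Lambda}.$$

Since $g_{v'}(B')\succeq g_{v'}(B)$, property (P2) gives $\nu(H-g_{v'}(B))\le(\rho+1)N$. Together with (6), this shows that the midpoint $v''=(v+v')/2$ satisfies

$$\nu(H-g_{v''}(B))\le(\rho+2)N\le MN.$$

Consequently,

$$\Phi(MN)\ge F(v'')=\frac{F(v)+F(v')}2+\frac\lambda4\|v-v'\|^2\ge\frac{\Phi(MN)-\tau+F(v')}2+\tau .$$

Rearranging gives $F(v')\le\Phi(MN)-\tau$. Taking the supremum over $v'$ proves the claim and the proposition. ∎

### B.8 Proof of Proposition 4.1

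**The target.** We first show that $x^\alpha\le r(x)\le\sqrt D\,x^\alpha$. The function $s\mapsto\ln(r(e^s)e^{-\alpha s})$ is $h$-periodic and 1-Lipschitz, so it oscillates by at most $h/2$. This settles the case $D\ge2$.

For $D<2$, write $r(e^s)e^{-\alpha s}=c_h\sum_jf(s-jh)$, where $f(s)=e^{(1-\alpha)s}/(1+e^s)$. The Fourier transform of $f$ is $\pi/\sin(\pi(\alpha+i\xi))$. By Poisson summation, the sum deviates from its mean by a relative amount at most

$$2\sum_{n\ge1}\frac1{\sinh(2\pi^2n/h)}\le5e^{-2\pi^2/h}\le\frac\varepsilon{10}.$$

The ratio of its maximum to its minimum is thus at most $\sqrt{1+\varepsilon}$.

To prove (1), it now suffices to keep every level in $[0,\frac12\ln D]$.

**One step.** The numbers $e^{w_i}-1$ are the generalized eigenvalues of the pair $(P-H,H)$. Adding $\sum_{|j|<J}\Delta_{k,j}$ to both $P$ and $H$ therefore raises no level and keeps all levels nonnegative.

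For the remaining terms, (P5) gives $\operatorname{tr}\Delta_{k,j}\le\sqrt D\,c_h\,\zeta_j^{1+\alpha}/(1+\zeta_j)^2$. The two tails satisfy

$$c_h\sum_{j\ge J}\zeta_j^{\alpha-1}\le e^{-Jh/2}\,c_h\sum_{j\ge0}\zeta_j^{\alpha-1}\le2e^{-Jh/2}r(1),$$

$$c_h\sum_{j\le-J}\zeta_j^{1+\alpha}\le e^{-Jh}\,c_h\sum_{j\le0}\zeta_j^{\alpha}\le2e^{-Jh}r(1).$$

Since $P\succeq\sqrt D\,r(1)I$, adding these terms raises $\ln\det P$ by at most $W=4e^{-Jh/2}$. By (P3), it raises the sorted levels by nonnegative amounts whose sum is at most $W$.

**The cup game.** We follow Dietz and Sleator [1987]. Let $A_j$ be the average of the $j$ largest levels at the end of a step, and let $A_j'$ be the same quantity one step later. Because the largest level is reset,

$$A_j'\le A_{j+1}+\frac W{j+1}\quad(j<m),\qquad A_m'\le\frac{m-1}m\Big(A_m+\frac Wm\Big).$$

All levels start at zero. By induction on the step, $A_j\le W\big(1+\sum_{i=j+1}^m1/i\big)$ for every $j$. In particular, the largest level is at most $W(1+\ln m)\le\frac12\ln D$.

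Each step adds at most $2J$ positive semidefinite matrices of rank at most one. ∎

### B.9 Proof of Theorem 3.7

**Upper bound.** The choice $H_k=B_k^\alpha$ is a monotone tracker of rank at most $m$. Proposition 4.1 gives a monotone tracker of rank $2J\le C(1+h^{-1}\ln\ln m+h^{-2})$.

**Lower bound.** Let $\rho=\rho^*(m,D)$. A run can be unbounded, so $\rho\ge1$.

For small $\varepsilon$, apply the hard step of Section B.4 with the largest $d\le m-1$ that satisfies (3). This gives

$$\rho\ge c\min\{m,h^{-2}\}.$$

When $\varepsilon$ is bounded below, $h^{-2}$ is bounded, and the same inequality follows from $\rho\ge1$. This proves the theorem when $m\le h^{-2}$.

Otherwise, $1+h^{-2}\le C\rho$. Proposition 3.6 implies

$$\ln\ln m<C_1\big(C_0(2\rho+4)h+\ln(2/\varepsilon)\big).$$

Divide by $h$ and use $h^{-1}\ln(2/\varepsilon)\le1+h^{-2}$. This gives $h^{-1}\ln\ln m\le C\rho$, which completes the proof. ∎
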